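\documentclass[10pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dc}{\mathcal{D}_c}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\pil}{\tilde\theta}

\title{Bayesian Robustness:\\ Recovering the Clean Posterior under Every Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

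\begin{abstract}
We consider the problem, posed by Bhatia, Ma, Dragan, Bartlett and Jordan, of sampling from the posterior that would have been obtained had a fraction $\epsilon$ of the $n$ observations not been corrupted. We introduce Rob-Prox, which filters the data and then makes two calls to an ordinary posterior sampler. For a regular $d$-parameter likelihood, not necessarily log-concave, for $\epsilon\ge d/n$ and for \emph{every} prior, its output is within Kullback--Leibler divergence $\Ot(n\epsilon^2+(n\epsilon^2)^{2/3}d^{1/3})$ of the clean posterior at most sample sizes. A lower bound shows that the exponents $2/3$ and $1/3$ are optimal. For Gaussian mean estimation we also determine, up to logarithms, how many outliers can be tolerated if the clean posterior is to be recovered in total variation under every prior. The answer is $\min\{\sqrt n/d^{1/4},\,n/d\}$.
\end{abstract}

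\section{Introduction}

Robust statistics gives precise answers about how well a parameter can be estimated from contaminated data~\cite{Hub64,DKK16,LRV16}. A Bayesian needs a whole distribution, and much less is known about how well a posterior can be recovered. Bhatia et al.~\cite{BMD19} gave this question a concrete form: from data containing a fraction $\epsilon$ of outliers, sample from the \emph{clean posterior} $p^*$, which conditions only on the genuine observations. For strongly log-concave $p^*$, their algorithm Rob-ULA attains squared Wasserstein error $\Ot(\epsilon)$.

Two things are left open by that result. First, the squared radius of $p^*$ is of order $d/n$. As soon as $\epsilon\ge d/n$, a point mass at a robust estimate satisfies the same bound, so the bound does not say whether posterior probabilities can be recovered. Second, convexity excludes sparse, discrete, low-rank and generative priors, as well as the nonconvex likelihoods that Bhatia et al.\ name as an open direction. This is a real obstacle, because without convexity a very small change in the data can move the posterior from one mode to another.

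We show that the clean posterior can nevertheless be recovered under every prior, and we find the optimal rate. Informally, for a regular likelihood and $\epsilon\ge d/n$, the output law $\hat p$ of our procedure satisfies
\begin{equation}\label{eq:informal}
\KL{p^*}{\hat p}\le \Ot\big(n\epsilon^2+(n\epsilon^2)^{2/3}d^{1/3}\big)
\end{equation}
on average over $n$ in any range $(N,2N]$. The first term is what one pays under a Gaussian prior. The second is the price of allowing all priors. It dominates when $n\epsilon^2\le d$, and we prove that no procedure can reduce it by more than logarithmic factors, once it exceeds order $\log d$. When the right side of \eqref{eq:informal} is small, every event has nearly its clean posterior probability. For Gaussian mean estimation we locate this regime in all dimensions: it ends at about $\min\{\sqrt n/d^{1/4},n/d\}$ outliers.

The idea is to hide the outliers that cannot be removed. After filtering, their effect on the log-likelihood is nearly a small linear function. We discard $s$ random observations, sample from the resulting posterior, simulate from this sample a Gaussian observation worth $s$ data points, and sample again given all the data and the simulated observation. The randomness of each stage absorbs the linear function. Discarding data alone would cost of order $sd/n$ in divergence. The second stage cancels this cost to first order and leaves a second difference of mutual information, of average order $s^2d/n^2$ under every prior.

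Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:back} sets up the problem. Section~\ref{sec:alg} presents the algorithm and proves the main theorem. Section~\ref{sec:cons} treats mean estimation and regression, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conc} lists what remains open.

\section{Related Work}\label{sec:rel}

\subsection{Robust statistical procedures}
Most robust Bayesian methods replace the posterior by a different object. Examples are coarsened posteriors~\cite{MD19}, $\rho$-posteriors~\cite{BB20,KA26} and posteriors built from robust divergences~\cite{FAM26}. Their guarantees concern contraction around the truth or asymptotic normality, under conditions on the prior. The ordinary posterior is known to be brittle under small perturbations of the model~\cite{OSS15}.

Apart from~\cite{BMD19}, the closest work is that of Chen, Ding, Majid and McKelvie~\cite{CDMM26}. For mean estimation and linear regression with \emph{Gaussian} priors they estimate the clean posterior mean from corrupted data. They also give low-degree evidence that polynomial-time estimators are less accurate than unrestricted ones. Iverson et al.~\cite{IKMS26} prove lower bounds on how far a robust estimate of a Gaussian mean can be moved by corruptions, and Hopkins and Li~\cite{HL24} study robust posterior inference on trees. We know of no earlier rate for recovering the full posterior that is optimal over all priors. Our filters use known ideas, namely resilience~\cite{SCV18,DKP20} and tests on pairwise inner products~\cite{CHL23}. The new part is what is done after filtering.

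\subsection{Sampling methods}
The second stage of our algorithm is one step of the proximal sampler~\cite{LST21}, and the first resembles a bagged posterior~\cite{Buh14}. No mixing is assumed or used. Hiding a gradient perturbation behind a random linear term is the idea of objective perturbation in differential privacy~\cite{CMS11}. Averaging over the sample size, so that increments of information telescope, is the device of the pinning lemma~\cite{Mon08,RT12} and of its Gaussian version~\cite{EM22}. The scale $s\approx n/\sqrt d$ also appears in sample amplification~\cite{AGSV20}. Our main lower bound uses random coding and the information-density converse of channel coding~\cite{VH94}.

\section{Background}\label{sec:back}

Norms are Euclidean or operator norms. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise, and $\Ot$ hides powers of the logarithm of the sample size. We write $\mu f$ for $\int f\,d\mu$.

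\subsection{Bayesian modelling}
A parameter $\theta\in\R^d$ is drawn from a known prior $\pi$. Given $\theta$, the clean data $\Dc=\{z_1,\dots,z_n\}$ are i.i.d.\ with density $e^{\ell(\theta;z)}$. We identify data points with their indices and put $\ell_i(u)=\ell(u;z_i)$. For $B\subset\Dc$ let
\[
p_B(du)\propto \exp\Big(\sum_{i\in B}\ell_i(u)\Big)\pi(du),\qquad p^*=p_{\Dc}.
\]

\subsection{The proximal step}
Fix $s>0$ and let $\varphi$ be the density of $\Nor(0,I/s)$. If $u\sim\mu$ and $y\sim\Nor(u,I/s)$, then $y$ has density $\mu*\varphi$, and the law of $u$ given $y$ is
\[
\mu^y(du)\propto e^{-s\|u-y\|^2/2}\mu(du).
\]
Thus drawing $y\sim\mu*\varphi$ and then sampling from $\mu^y$ returns a sample from $\mu$. A linear tilt of $\mu$ acts on $\mu^y$ as a translation of $y$:
\begin{equation}\label{eq:tilt}
\nu(du)\propto e^{\ip vu}\mu(du)\quad\Longrightarrow\quad \nu^{\,y-v/s}=\mu^y .
\end{equation}

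\subsection{Problem Setup}
An adversary sees $\theta$ and $\Dc$, deletes at most $k\ge1$ points and inserts at most $k$ arbitrary points. The statistician sees only the resulting set $\D$. This model contains the replacement of $k$ points. It also contains the Huber model of~\cite{BMD19}, conditionally on the number of outliers.

The goal is to sample from a law $\hat p$ close to $p^*$. We measure the error by $\KL{p^*}{\hat p}$. This is the excess logarithmic loss of reporting $\hat p$ in place of $p^*$, and it is at least $2\,\TV(p^*,\hat p)^2$. Throughout, $n\in\{N+1,\dots,2N\}$ and $\epsilon=k/N$. We say that \emph{$n$ is uniform} if it is drawn uniformly from this range, independently of $\theta$. The adversary always knows $n$.

\section{Rob-Prox: Robust Proximal Sampling}\label{sec:alg}

The algorithm starts from a filtered set $F\subset\D$ and a rough pilot estimate $\pil$. For $S\subset F$ and a constant $a>0$, define
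\[
\nu_S(du)\propto\exp\Big(\sum_{i\in S}\ell_i(u)-a\|u-\pil\|^2\Big)\pi(du).
\]
Both distributions sampled in Algorithm~\ref{alg:main} are ordinary posteriors, given a subset of the data and one Gaussian pseudo-observation.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Filtered data $F$, pilot $\pil$, integers $N$ and $s$, penalty $a$}
Form $S$ by discarding each point of $F$ independently with probability $s/N$\;
Sample $\theta_1\sim\nu_S$\;
Sample $y\sim\Nor(\theta_1,I/s)$\;
\KwOut{A sample from $\nu_F^{\,y}$}
\caption{Rob-Prox}\label{alg:main}
\end{algorithm}

\subsection{Robust Gradient Filtering}
We need two conditions on the likelihood. Neither involves convexity. Fix $\lambda\ge\max\{2,\log N\}$; in our applications it is polylogarithmic in $N$.

\begin{assumption}[Smoothness]\label{A1}
The function $\ell(\cdot\,;z)$ is twice continuously differentiable, and there is a matrix $M(z)$ with $-M(z)\preceq\nabla^2\ell(u;z)\preceq M(z)$ for all $u$.
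\end{assumption}

For every point, clean or not, write $g_i=\nabla\ell_i(\theta)$ and $M_i=M(z_i)$.

\begin{assumption}[Stable scores]\label{A2}
For each $n$, with probability at least $1-1/N$, all $A\subset\Dc$ and all unit vectors $e$ satisfy
\begin{equation}\label{eq:stable}
\sum_{i\in A}\big(\ip{g_i}e^2+e^\top M_ie\big)\le\lambda(|A|+d),\qquad
\sum_{i\in\Dc}|\ip{g_i}e|\ge \frac n\lambda .
\end{equation}
\end{assumption}

The first inequality expresses light tails, and the second nondegenerate Fisher information. Call the pair $(F,\pil)$ \emph{$V$-accurate} if
\[
\|\pil-\theta\|^2\le \frac VN,\qquad |\Dc\setminus F|\le V,\qquad
\Big\|\sum_{i\in A}g_i\Big\|\le V\ \text{ and }\ \Big\|\sum_{i\in A}M_i\Big\|\le V\quad\text{for all }A\subset F\setminus\Dc .
\]

\begin{lemma}[Robust Gradient Filtering]\label{lem:filter}
Suppose that Assumption~\ref{A1} and \eqref{eq:stable} hold, and that $\|\pil-\theta\|^2\le\lambda(k+d)/N\le1$. Let $F$ be a largest subset of $\D$ such that every $A\subset F$ with $|A|\le k$ satisfies
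\[
\Big\|\sum_{i\in A}\nabla\ell_i(\pil)\Big\|\le2\lambda(k+d),\qquad \Big\|\sum_{i\in A}M_i\Big\|\le\lambda(k+d).
\]
Then $(F,\pil)$ is $V$-accurate with $V=3\lambda(k+d)$.
\end{lemma}

\paragraph{Remark.} The pilot needs squared error only $\Ot(\epsilon+d/N)$, which is the accuracy of Rob-ULA. The filter of Lemma~\ref{lem:filter} is an exhaustive search, and Section~\ref{sec:cons} gives polynomial-time alternatives. The proof is in Appendix~\ref{app:filter}.

\subsection{Error Analysis}
The last condition holds for every prior whenever some estimator has the parametric risk uniformly in $\theta$.

\begin{assumption}[Parametric risk]\label{A3}
For $j\ge N/2$ we have $\E\|\theta-\E[\theta\mid z_1,\dots,z_j]\|^2\le\lambda d/N$.
\end{assumption}

Let $y\sim\Nor(\theta,I/s)$ be independent of the data given $\theta$, and define
\[
J(j)=I(\theta;y\mid z_1,\dots,z_j)+s\,\E\big\|\theta-\E[\theta\mid z_1,\dots,z_j,y]\big\|^2,
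\]
where $I$ is mutual information. Both terms are nonincreasing in $j$. The first is at most $s/2$ times the risk in Assumption~\ref{A3}, as one sees by comparing $y$ with a Gaussian centred at the posterior mean. Hence
\begin{equation}\label{eq:J}
0\le J(j)\le \frac{3\lambda sd}{2N}\qquad\text{for }j\ge N/2 .
\end{equation}

\begin{theorem}[Main Result]\label{thm:main}
Let $\pi$ be any prior and let Assumptions~\ref{A1}--\ref{A3} hold. Let $V\ge d$, let $s$ be an integer with $6\lambda^2V\le s\le N/8$, and put $a=100\lambda^3V$. Let $\G$ be the event that \eqref{eq:stable} holds and $(F,\pil)$ is $V$-accurate, and let $\hat p$ be the law of the output of Rob-Prox given its input. Then for every $n$ and every adversary,
\begin{equation}\label{eq:main1}
\E\big[\one_\G\,\KL{p^*}{\hat p}\big]\le C\lambda^4\frac{V^2}s+2\big(J(n-4s)-J(n)\big).
\end{equation}
In particular, if $n$ is uniform, $V\le cN/\lambda^3$ and $s=\lfloor\min\{N/8,(V^2N^2/d)^{1/3}\}\rfloor$, then
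\begin{equation}\label{eq:main2}
\E\big[\one_\G\,\KL{p^*}{\hat p}\big]\le C\lambda^4\bigg(\frac{V^2}N+\Big(\frac{V^2}N\Big)^{2/3}d^{1/3}\bigg).
\end{equation}
\end{theorem}

\paragraph{Remarks.} The first term of \eqref{eq:main1} is the cost of hiding the outliers, and does not depend on the prior. The second is the cost of the added randomness, and does not depend on the adversary. It can be large when the posterior has a phase transition near $n$, but \eqref{eq:J} limits how often this occurs. By Markov's inequality, all but a fraction $\beta$ of the sample sizes satisfy \eqref{eq:main2} with an extra factor $1/\beta$.

With Lemma~\ref{lem:filter} and $k\ge d$ we obtain \eqref{eq:informal}. The total variation error then vanishes when $k$ is below $\sqrt N/d^{1/4}$ by a polylogarithmic factor. For comparison, the analysis of Rob-ULA gives a divergence, taken in the opposite direction, of order $n\epsilon\log d$. That bound does not vanish even for a single outlier.

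Since the prior is arbitrary, the theorem also covers every submodel $\theta=T(\alpha)$, with $T$ measurable and any prior on $\alpha$. Indeed, the law of $\alpha$ given $\theta$ is the same under all the measures involved, so the divergence is unchanged. The map $T$ may be a matrix factorization, a neural network or the forward map of an inverse problem.

\subsection*{Proof of Theorem~\ref{thm:main}}
Until Step 4 we fix $(\theta,\Dc,F,\pil)$ in $\G$. Write $w=u-\theta$ and $\Phi(u)=3a(\|w\|^2+V/N)$.

\paragraph{Step 1: the perturbation is nearly linear.}
Call a pair $B\subset\Dc$, $S\subset F$ \emph{close} if $|(S\cap\Dc)\triangle B|\le13\lambda^2V$, and put $\zeta=\sum_{i\in S}g_i-\sum_{i\in B}g_i$. For a close pair, Taylor's theorem at $\theta$ gives
\[
\sum_{i\in S}\ell_i(u)-\sum_{i\in B}\ell_i(u)=\text{const}+\ip\zeta w+R(u),\qquad
|R(u)|\le\tfrac12\big(V+\lambda(13\lambda^2V+d)\big)\|w\|^2\le\tfrac a4\|w\|^2 .
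\]
Set $\phi(u)=a\|u-\pil\|^2-R(u)+aV/N$. Since $\frac12\|w\|^2-V/N\le\|u-\pil\|^2\le2\|w\|^2+2V/N$,
\begin{equation}\label{eq:pert}
\nu_S(du)\propto e^{\ip\zeta w-\phi(u)}p_B(du),\qquad \tfrac a4\|w\|^2\le\phi(u)\le\Phi(u).
\end{equation}
Taking $B=S\cap\Dc$ shows that every $\nu_S$ is well defined. For a close pair we also get
\begin{equation}\label{eq:minor}
\nu_S(du)\ge\frac{e^{\ip\zeta w-\Phi(u)}}{Z_B(\zeta)}\,p_B(du),\qquad Z_B(\zeta):=\int e^{\ip\zeta w-a\|w\|^2/4}\,p_B(du).
\end{equation}

\paragraph{Step 2: the second stage.}
The pair $(\Dc,F)$ is close. Denote its vector $\zeta$ by $v$. By \eqref{eq:stable} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:v}
\sum_{i\in\Dc\setminus F}|\ip{g_i}e|\le\sqrt{2\lambda}\,V\quad\text{for unit }e,\qquad\text{and so}\qquad\|v\|\le3\lambda V .
\end{equation}
By \eqref{eq:tilt} and \eqref{eq:pert}, $\nu_F^{\,y-v/s}$ is proportional to $e^{-\phi}(p^*)^y$. As $0\le\phi\le\Phi$, it is at least $e^{-\Phi}(p^*)^y$.

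Let $P$ be the law of $S$ in the algorithm, so that its variable $y$ has density $q=\E_{S\sim P}[\nu_S*\varphi]$. Now draw $u\sim p^*$ and $y\sim\Nor(u,I/s)$, and write $\E_y$ for the expectation over this $y$. Compare the law of $(y-v/s,u)$ with the joint law of the algorithm's $y$ and its output. Data processing and the chain rule give
\begin{equation}\label{eq:chain}
\KL{p^*}{\hat p}\le\E_y\log\frac{(p^**\varphi)(y)}{q(y-v/s)}+p^*\Phi .
\end{equation}

\paragraph{Step 3: the first stage.}
Suppose that $|B|\ge n-4s$. Let $\mu_B=\E_y\,p_B^y$, and let $m_B$ and $m^*$ be the means of $\mu_B$ and $p^*$. Step 4 shows that these means, and the other terms below, are almost surely finite. For any $\zeta\in\R^d$ let $\tilde\nu$ be the measure on the right of \eqref{eq:minor}, which has mass at most one. We have
\[
\varphi(y-v/s-u)=\varphi(y-u)\exp\big(\ip v{y-u}-\|v\|^2/(2s)\big).
\]
Jensen's inequality under $p_B^y$, together with $\E_y\,y=m^*$, therefore yields
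\begin{align}
0\le\E_y\log\frac{(p^**\varphi)(y)}{(\tilde\nu*\varphi)(y-v/s)}\le K(B,\zeta):={}&\KL{p^**\varphi}{p_B*\varphi}+\ip v{m_B-m^*}+\frac{\|v\|^2}{2s}\notag\\
&+\mu_B\Phi+\log Z_B(\zeta)-\ip\zeta{m_B-\theta}.\label{eq:K}
\end{align}
For a close pair, the upper bound also holds with $\nu_S$ in place of $\tilde\nu$.

The next lemma biases the law of $S$ slightly, so that the clean gradients cancel those of the outliers. It is proved in Appendix~\ref{app:couple}. Write $\one_B$ for the indicator of $|B|\ge n-4s$.

\begin{lemma}[Absorbing the outliers]\label{lem:couple}
There is a random pair $(B,S)$ with the following properties.
\begin{enumerate}
\item[(a)] The set $B$ omits each point of $\Dc$ independently with probability $s/N$.
\item[(b)] The event $\mathcal E$ that the pair is close and $|B|\ge n-4s$ has probability at least $1/2$. The law $Q$ of $S$ given $\mathcal E$ satisfies $\KL QP\le C\lambda^4V^2/s$.
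\item[(c)] For any vectors $w_B$ indexed by $B$,
\[
\E\big[\one_B\big(\log Z_B(\zeta)-\ip\zeta{w_B}-a\|w_B\|^2\big)\big]\le C\lambda^2V^2/s .
\]
\end{enumerate}
\end{lemma}

The Gibbs variational inequality gives $\log q\ge\E_{S\sim Q}\log(\nu_S*\varphi)-\KL QP$ pointwise. Since $K\ge0$, the first term of \eqref{eq:chain} is at most
\[
\E[K(B,\zeta)\mid\mathcal E]+\KL QP\le2\,\E[\one_BK(B,\zeta)]+C\lambda^4V^2/s .
\]
Apply (c) with $w_B=m_B-\theta$, noting that $a\|w_B\|^2\le\mu_B\Phi$. Use also $\ip v{m_B-m^*}\le s\|m_B-m^*\|^2+\|v\|^2/(4s)$ and \eqref{eq:v}. On $\G$ we obtain
\begin{equation}\label{eq:free}
\KL{p^*}{\hat p}\le C\lambda^4\frac{V^2}s+p^*\Phi+2\,\E_B\Big[\one_B\Big(\KL{p^**\varphi}{p_B*\varphi}+s\|m_B-m^*\|^2+2\mu_B\Phi\Big)\Big].
\end{equation}

\paragraph{Step 4: averaging.}
The right side of \eqref{eq:free} is nonnegative, and by (a) it does not involve the adversary. We may therefore drop $\one_\G$ and take its expectation in the clean Bayesian model. There $(\Dc,u,y)$ has the law of the triple $(\Dc,\theta,y)$ used to define $J$. For a fixed index set $B$ with $|B|\ge n-4s\ge N/2$,
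\begin{align*}
\E\,\KL{p^**\varphi}{p_B*\varphi}&=I(y;\Dc\mid B)=I(\theta;y\mid B)-I(\theta;y\mid\Dc),\\
m_B-m^*&=\E\big[\,\E[\theta\mid B,y]-\E[\theta\mid\Dc,y]\;\big|\;\Dc\big].
\end{align*}
By Jensen's inequality and orthogonality of conditional expectations, $\E\|m_B-m^*\|^2$ is at most the difference between the mean squared errors given $(B,y)$ and given $(\Dc,y)$. The first two terms inside the bracket of \eqref{eq:free} thus have total expectation at most $J(|B|)-J(n)\le J(n-4s)-J(n)$.

Next let $u'\sim p_B^y$. The pairs $(u,\theta)$ and $(u,u')$ each consist of two conditionally independent posterior draws. By Assumption~\ref{A3}, $\E\|u-\theta\|^2$ and $\E\|u-u'\|^2$ are at most $2\lambda d/N$, so $\E\|u'-\theta\|^2\le8\lambda d/N$. Hence $\E\,p^*\Phi$ and $\E\,\mu_B\Phi$ are at most $C\lambda^4V^2/N$. This proves \eqref{eq:main1}.

Finally, telescoping and \eqref{eq:J} give
\[
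\frac1N\sum_{n=N+1}^{2N}\big(J(n-4s)-J(n)\big)\le\frac{4s}N\,J(N+1-4s)\le\frac{6\lambda s^2d}{N^2}.
\]
The stated $s$ is admissible, because $(V^2N^2/d)^{1/3}\ge V(N/V)^{2/3}$ and $V\le cN/\lambda^3$. Substituting it gives \eqref{eq:main2}. \hfill$\blacksquare$

\section{Consequences for Mean Estimation and Regression}\label{sec:cons}

We now take up the two examples of~\cite{BMD19}, with the Gaussian prior replaced by an arbitrary one. In this section $n$ is uniform and the adversary replaces at most $k$ points. The proofs are in Appendix~\ref{app:cons}.

\subsection{Robust Bayesian mean estimation}
Let $z_i\sim\Nor(\theta,I_d)$.

\begin{corollary}\label{cor:mean}
Let $d\le k\le cN/\log^4N$. For every prior and every adversary, Rob-Prox with a suitable pilot and the filter of Lemma~\ref{lem:filter} satisfies $\Pr(\G)\ge1-2/N$ and
\begin{equation}\label{eq:rate}
\E\big[\one_\G\,\KL{p^*}{\hat p}\big]\le\Ot\big(N\epsilon^2+(N\epsilon^2)^{2/3}d^{1/3}\big).
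\end{equation}
If $kd^{1/4}\le cN/\log^4N$, polynomial-time preprocessing gives the same conclusion with $\epsilon d^{1/4}$ in place of $\epsilon$.
\end{corollary}

In total variation the restriction $k\ge d$ can be removed. The procedure combines the same two stages with an exhaustive search.

\begin{theorem}\label{thm:tv}
For all $d$, all $k\le N/4$ and every prior, there is a procedure whose output law satisfies, against every adversary,
\[
\E\,\TV(p^*,\hat p)\le C\bigg(\frac{k^2\sqrt d\,\log N}N\bigg)^{1/3}+C\sqrt{\frac{kd}N}.
\]
\end{theorem}

\subsection{Robust Bayesian linear regression}
Let $z_i=(x_i,r_i)$ with $x_i\sim\Nor(0,I_d)$ and $r_i=\ip{x_i}\theta+\omega_i$. The noise $\omega_i$ is independent of $x_i$, with mean zero, finite variance and a known density $e^{-\psi}$, where $\psi\in C^2$ and $|\psi''|\le1$. After rescaling, this includes Gaussian noise and Student noise with more than two degrees of freedom. In the second case the likelihood is not log-concave. Constants may now depend on $\psi$.

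\begin{corollary}\label{cor:reg}
Let $d\le k\le cN/\log^8N$. For every prior and every adversary, Rob-Prox with suitable preprocessing satisfies $\Pr(\G)\ge1-2/N$ and \eqref{eq:rate}. If the adversary changes only responses, the preprocessing runs in polynomial time.
\end{corollary}

\paragraph{Remark.} For corrupted responses, Corollary~\ref{cor:reg} is a polynomial-time reduction from robust posterior sampling to two instances of ordinary posterior sampling. It does not assert that ordinary sampling is easy under an arbitrary prior. If the two samplers are approximate, their total variation errors add to that of the output.

\section{Lower Bounds}\label{sec:lower}

The following bounds hold for all procedures, whatever their running time. They are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Consider Gaussian mean estimation with $d\ge2$, with $n$ uniform, and with an adversary that replaces at most $k\le N$ points.
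\begin{enumerate}
\item[(a)] Suppose that $\sqrt d\le k\le c\sqrt{Nd}$ and $\kappa_0:=(N\epsilon^2)^{2/3}d^{1/3}\ge C\log d$. There are a prior and an adversary such that every procedure has, with probability at least $0.9$,
\[
\KL{p^*}{\hat p}\ge c\kappa_0\qquad\text{and}\qquad\TV(p^*,\hat p)\ge1-2e^{-c\kappa_0}.
\]
\item[(b)] If $kd\ge CN$, there are a prior and an adversary such that every procedure has $\E\,\TV(p^*,\hat p)\ge0.4$.
\end{enumerate}
\end{theorem}

Part (a) matches Corollary~\ref{cor:mean} up to logarithms wherever both apply, since there $N\epsilon^2\le\kappa_0$. Its prior is a product of random codes of different rates. At a typical sample size one of them is only just decodable, and the adversary makes that one undecodable.

\begin{corollary}[Threshold for recovery]\label{cor:thr}
In Gaussian mean estimation with $n$ uniform, let
\[
k^*=\min\{\sqrt N/d^{1/4},\ N/d\}.
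\]
If $k=o(k^*/\sqrt{\log N})$, the clean posterior can be sampled with vanishing expected total variation error, uniformly over priors. If $d\ge C$ and $Ck^*\log d\le k\le N$, then under some prior every procedure has expected error at least $0.4$.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:tv}. For the second, use Theorem~\ref{thm:lower}(b) if $k^*=N/d$. Otherwise $N\ge d^{3/2}$ and $k^*\ge\sqrt d$. For large $d$, part (a) then applies to the smaller budget $\lceil k^*\log d\rceil$, for which $\kappa_0\ge(\log d)^{4/3}$.
\end{proof}

\section{Conclusions}\label{sec:conc}

The clean posterior can be recovered without convexity and under every prior, by filtering the data and sampling twice. Allowing all priors raises the divergence from $n\epsilon^2$ to $(n\epsilon^2)^{2/3}d^{1/3}$, and this increase is unavoidable.

Several questions remain. Our sharp statements average over the sample size, and we have not determined the rate at the worst single $n$. We do not claim that \eqref{eq:rate} is tight when $n\epsilon^2>d$. The adversary of Theorem~\ref{thm:lower}(a) inspects and replaces clean points, so the Huber model might allow a better rate. Finally, our polynomial-time filter for mean estimation loses a factor $d^{1/4}$ in $\epsilon$. The evidence in~\cite{CDMM26} suggests that some loss is necessary, but its size under arbitrary priors is open.

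\appendix

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}
By Assumption~\ref{A1} and $\|\pil-\theta\|\le1$, every set $A$ satisfies
\begin{equation}\label{eq:shift}
\Big\|\sum_{i\in A}\big(\nabla\ell_i(\pil)-g_i\big)\Big\|\le\Big\|\sum_{i\in A}M_i\Big\| .
\end{equation}
If $A\subset\Dc$ and $|A|\le k$, then \eqref{eq:stable} bounds both $\|\sum_AM_i\|$ and $\|\sum_Ag_i\|$ by $\lambda(k+d)$. So $\D\cap\Dc$ passes the test, and $|F|\ge n-k$. Since $F$ contains at most $k$ inserted points, $|\Dc\setminus F|\le2k$. Every $A\subset F\setminus\Dc$ has at most $k$ elements, so the test and \eqref{eq:shift} give the remaining bounds. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:couple}}\label{app:couple}
Put $\gamma=s/N\le1/8$ and $H=\Dc\cap F$. Let $b=(b_i)_{i\in\Dc\cup F}$ be i.i.d.\ Bernoulli variables with mean $1-\gamma$, and set $B=\{i\in\Dc:b_i=1\}$. This gives (a). As in \eqref{eq:v}, the vector
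\[
v_b=\sum_{i\in F\setminus H}b_ig_i-\sum_{i\in\Dc\setminus H}b_ig_i
\]
has norm at most $3\lambda V$. It depends only on the $b_i$ outside $H$, on which we condition.

The convex set $\{\sum_{i\in H}t_ig_i:|t_i|\le1\}$ has support function $\sum_{i\in H}|\ip{g_i}e|$. On unit vectors this is at least $n/\lambda-\sqrt{2\lambda}\,V\ge n/(2\lambda)$, by \eqref{eq:stable}, \eqref{eq:v} and $48\lambda^2V\le N$. The set therefore contains the ball of radius $n/(2\lambda)$, and we can choose numbers $t_i$ with
\[
\sum_{i\in H}t_ig_i=-v_b,\qquad|t_i|\le\frac{6\lambda^2V}n\le\gamma,\qquad\text{so that}\qquad\sum_{i\in H}\frac{t_i^2}\gamma\le\frac{36\lambda^4V^2}s .
\]
Define $b'$ from $b$ by flipping coordinates in $H$ independently. If $t_i\ge0$, turn a zero into a one with probability $t_i/\gamma$. If $t_i<0$, turn a one into a zero with probability $|t_i|/(1-\gamma)$. Then coordinate $i$ flips with probability $|t_i|$, and $\E b_i'=1-\gamma+t_i$. Let $S=\{i\in F:b_i'=1\}$. We have
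\[
\zeta=v_b+\sum_{i\in H}(b_i'-b_i)g_i,\qquad\E\zeta=0 .
\]

\paragraph{Proof of (b).} The expected number of flips is at most $6\lambda^2V$, and $\E(n-|B|)\le2s$. By Chernoff's bound, there are more than $12\lambda^2V$ flips with probability at most $e^{-2\lambda^2V}\le N^{-4}$, and $|B|<n-4s$ with probability at most $e^{-2s/3}\le N^{-4}$. The set $(S\cap\Dc)\triangle B$ consists of flipped points and points of $\Dc\setminus F$. Hence $\Pr(\mathcal E^c)\le2N^{-4}$.

Let $Q_0$ be the unconditional law of $S$. The chain rule and the $\chi^2$ bound for Bernoulli variables give
\[
\KL{Q_0}P\le\E\sum_{i\in H}\frac{t_i^2}{\gamma(1-\gamma)}\le\frac{72\lambda^4V^2}s .
\]
Writing $Q_0$ as a mixture over $\mathcal E$ and $\mathcal E^c$ gives $\Pr(\mathcal E)\KL QP\le\KL{Q_0}P+\mathrm h(\Pr(\mathcal E))$, where $\mathrm h$ is the binary entropy. The last term is at most $C/N\le CV^2/s$.

\paragraph{Proof of (c).} Let $\bar\zeta=\E[\zeta\mid b]$. It is a sum of independent centred terms, and $\E[b_i'-b_i\mid b_i]$ has second moment at most $t_i^2/\gamma$. Since $\|g_i\|^2\le2\lambda d$ by \eqref{eq:stable},
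\begin{equation}\label{eq:zbar}
\E\|\bar\zeta\|^2\le2\lambda d\cdot36\lambda^4V^2/s\le a\lambda^2V^2/s .
\end{equation}
Given $b$, let $\zeta'$ be an independent copy of $\zeta$. The function $\log Z_B$ is convex, and $\ip{\bar\zeta}w\le2\|\bar\zeta\|^2/a+a\|w\|^2/8$. Therefore
\[
\E[\log Z_B(\zeta)\mid b]\le\E[\log Z_B(\bar\zeta+\zeta-\zeta')\mid b]\le\frac{2\|\bar\zeta\|^2}a+\E[Y\mid b],\qquad
Y=\log\int e^{\ip{\zeta-\zeta'}w-a\|w\|^2/8}\,dp_B .
\]
Let $A\subset H$ be the set where the two copies of $b'$ differ. Given $b$ and $A$, we have $\zeta-\zeta'=\sum_{i\in A}\sigma_ig_i$ with independent uniform signs $\sigma_i$. If $|A|\le24\lambda^2V$, then by \eqref{eq:stable}
\[
\E_\sigma e^{\ip{\zeta-\zeta'}w}\le\exp\Big(\frac12\sum_{i\in A}\ip{g_i}w^2\Big)\le e^{a\|w\|^2/8},
\]
so $\E_\sigma Y\le0$ by Jensen's inequality. The case $|A|>24\lambda^2V$ has probability at most $2N^{-4}$, and in that case $\E_\sigma Y\le2\,\E_\sigma\|\zeta-\zeta'\|^2/a\le4\lambda dn/a\le n$. Finally,
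\[
-\E[\ip\zeta{w_B}\mid b]=-\ip{\bar\zeta}{w_B}\le\|\bar\zeta\|^2/a+a\|w_B\|^2 .
\]
As $\one_B$ is a function of $b$, the expectation in (c) is at most $3\,\E\|\bar\zeta\|^2/a+4N^{-3}$. Now use \eqref{eq:zbar}. \hfill$\blacksquare$

\section{Proofs for Mean Estimation and Regression}\label{app:cons}

We use the following known pilot estimators, from \cite{DKP20} for the mean and \cite{PJL20} for regression. Suppose that $k+d\log d+\log N\le cN$ and that at most $k$ points are replaced. Then a polynomial-time estimator satisfies, for every $\theta$ and with probability at least $1-1/N$,
\[
\|\pil-\theta\|^2\le C(k+d\log d+\log N)/N .
\]
For $\lambda\ge C\log N$ this is at most $\lambda(k+d)/N$, which is at most $1$ under the hypotheses of both corollaries.

We also use two standard facts about i.i.d.\ vectors $x_i\sim\Nor(0,I_d)$. First, the matrix with rows $(x_i)_{i\in A}$ has norm larger than $\sqrt{|A|}+\sqrt d+t$ with probability at most $e^{-t^2/2}$. By a union bound, with probability at least $1-N^{-2}$,
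\begin{equation}\label{eq:gauss}
\Big\|\sum_{i\in A}x_ix_i^\top\Big\|\le C(|A|\log N+d)\qquad\text{for all }A .
\end{equation}
Second, the sets $\{x:|\ip xe|\ge1\}$ form a class of VC dimension at most $Cd$. So among any $cN$ of the vectors, chosen independently of their values, a constant fraction lies in each such set, simultaneously for all unit $e$. This holds with probability at least $1-e^{-c'N}$, for some $c'>0$, provided $N\ge Cd$.

\subsection{Proof of Corollary~\ref{cor:mean}}
Here $M_i=I$, and the clean scores $g_i=z_i-\theta$ are standard Gaussian. The two facts give Assumption~\ref{A2} with $\lambda=C\log N$, and the sample mean gives Assumption~\ref{A3}. Lemma~\ref{lem:filter} and Theorem~\ref{thm:main} now give \eqref{eq:rate}.

For the polynomial-time filter put $\tilde g_i=z_i-\pil$. Discard every point with $\|\tilde g_i\|^2>\lambda d$. Then, while two distinct points have $|\ip{\tilde g_i}{\tilde g_j}|>\lambda\sqrt d$, discard both. With probability at least $1-N^{-2}$, all clean $i\ne j$ satisfy $\|g_i\|\le\sqrt d+C\sqrt{\log N}$ and $|\ip{g_i}{g_j}|\le C\|g_j\|\sqrt{\log N}$. Since $\|\tilde g_i-g_i\|\le1$, no clean point or clean pair then fails a test, if the constant in $\lambda$ is large. Each discarded pair thus contains an outlier, and $|\Dc\setminus F|\le2k$. For $A\subset F\setminus\Dc$, expanding the square gives
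\[
\Big\|\sum_{i\in A}g_i\Big\|\le k+\sqrt{\lambda(kd+k^2\sqrt d)} .
\]
As $k\ge d$, Theorem~\ref{thm:main} applies with $V=3\lambda kd^{1/4}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:tv}}
Let $t=n-2k\ge N/2$ and $s=\lceil(k^2N^2\log N/d)^{1/3}\rceil$. We may assume that $kd\le N$ and $s\le N/4$, since otherwise the bound is trivial. Write $\pi_j(du\mid x)\propto e^{-j\|u-x\|^2/2}\pi(du)$ for the posterior given $j$ points with mean $x$. Let $\mathcal K(x)$ be the law of the last variable in the sequence
\[
x'\sim\Nor\Big(x,\frac{s}{t(t-s)}I\Big),\qquad u'\sim\pi_{t-s}(\cdot\mid x'),\qquad y\sim\Nor(u',I/s),\qquad u\sim\pi_{t+s}\Big(\cdot\,\Big|\,\frac{tx+sy}{t+s}\Big).
\]
The point $x$ enters only through the Gaussian laws of $x'$ and of $tx+sy$ given $u'$. Moving $x$ by $\Delta$ changes each of them by at most $t\|\Delta\|/(2\sqrt s)$ in total variation. So $\mathcal K$ is $(t/\sqrt s)$-Lipschitz.

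For $B\subset\Dc$ with $|B|=t$ and mean $\bar z_B$, put $f(B)=\TV(p^*,\mathcal K(\bar z_B))$. We first bound $\E f(B)$ for a fixed index set. Let $I_j=I(\theta;y\mid z_1,\dots,z_j)\le sd/(2j)$ be the first term of $J(j)$. When $x=\bar z_B$, the variable $x'$ is distributed, given $\theta$, as the mean of $t-s$ clean points. If $y$ were drawn from $p_B*\varphi$, then $u$ would have law $p_B$. Data processing and convexity thus give
\[
\E\,\KL{p_B}{\mathcal K(\bar z_B)}\le\E\,\KL{p_B*\varphi}{\pi_{t-s}(\cdot\mid x')*\varphi}=I_{t-s}-I_t .
\]
By telescoping, the average of this over $n$ is at most $2s^2d/N^2$. Moreover $\E\,\KL{p^*}{p_B}=I(\theta;\Dc\setminus B\mid B)\le kd/t$. Pinsker's inequality now gives $\E f(B)\le s\sqrt d/N+\sqrt{kd/N}$.

Next condition on $n$ and on the clean mean $\bar z$, which determine $p^*$. Each $\bar z_B$ has conditional law $\Nor(\bar z,\frac{2k}{nt}I)$. By Gaussian concentration, the variables $f(B)$ are sub-Gaussian with variance proxy $2k/s$ about a common mean. There are at most $n^{2k}$ of them, so
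\[
\E\max_Bf(B)\le\frac{s\sqrt d}N+\sqrt{\frac{kd}N}+\sqrt{\frac{8k^2\log(2N)}s}.
\]

The procedure picks $F\subset\D$ of size $n-k$ to minimize the total variation diameter of $\{\mathcal K(\bar z_B):B\subset F,\ |B|=t\}$, and outputs any member of this family. An uncorrupted choice of $F$ has diameter at most $2\max_Bf(B)$, and the chosen $F$ contains an uncorrupted set of size $t$. The error is therefore at most $3\max_Bf(B)$. Substituting $s$ finishes the proof. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:reg}}
Here $M_i=x_ix_i^\top$, and the clean scores are $g_i=\psi'(\omega_i)x_i$. We have $\psi(\omega-t)\le\psi(\omega)-t\psi'(\omega)+t^2/2$. Integrating $e^{-\psi(\omega-t)}$ over $\omega$ then gives $\E e^{t\psi'(\omega_i)}\le e^{t^2/2}$. Hence $\max_i|\psi'(\omega_i)|\le C\sqrt{\log N}$ with probability at least $1-N^{-2}$. Also $\Pr(|\psi'(\omega_i)|\ge c)\ge c$, since $\psi$ is not constant. The two Gaussian facts now give Assumption~\ref{A2} with $\lambda=C\log^2N$. Least squares on $j$ points has risk $\mathrm{Var}(\omega_1)\,d/(j-d-1)$, which gives Assumption~\ref{A3}. Lemma~\ref{lem:filter} and Theorem~\ref{thm:main} prove the first claim.

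If only responses are changed, let $F$ consist of the points with $|\psi'(r_i-\ip{x_i}\pil)|\le3\sqrt\lambda$. An uncorrupted point has $|\psi'(\omega_i)|\le\sqrt\lambda$, so it is discarded only if $|\ip{x_i}{\pil-\theta}|>2\sqrt\lambda$. By \eqref{eq:stable}, the number $j$ of such points satisfies $4\lambda j\le\lambda(j+d)$. Thus $|\Dc\setminus F|\le k+d$. The covariates in any $A\subset F\setminus\Dc$ are clean, so
\[
\Big\|\sum_{i\in A}M_i\Big\|\le\lambda(k+d),\qquad\Big\|\sum_{i\in A}\nabla\ell_i(\pil)\Big\|\le3\sqrt{\lambda k}\sqrt{\lambda(k+d)} .
\]
By \eqref{eq:shift}, Theorem~\ref{thm:main} applies with $V=4\lambda(k+d)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Proof of part (a)}

\paragraph{The prior.} Choose $\kappa\in[\kappa_0/2000,\kappa_0/1000]$ such that $e^\kappa$ is an integer, and put
\[
D=\lceil10^4\kappa^2N/k^2\rceil,\qquad m=\lceil D/\kappa\rceil .
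\]
Then $D/\kappa\ge5(Nd/k^2)^{1/3}\ge120$ for small $c$. Also $mD\le2D^2/\kappa\le8\cdot10^8\kappa^3N^2/k^4\le d$, and hence $m^2\le2d/\kappa$.

Take $m$ disjoint blocks of $D$ coordinates, and set the other coordinates of $\theta$ to zero. For block $j$, draw a codebook of $e^{j\kappa}$ independent $\Nor(0,I_D)$ vectors. Given the codebooks, the prior makes the blocks independent, with $\theta_j=x_j/\sqrt N$ and $x_j$ uniform on codebook $j$. We average over the codebooks for now and fix them later.

Block $j$ of $\sqrt n\,\bar z$ is $y_j=\tau x_j+\xi_j$, where $\tau=\sqrt{n/N}\in(1,\sqrt2]$ and $\xi_j\sim\Nor(0,I_D)$. The log-ratio of the densities of $\Nor(\tau x,I)$ and $\Nor(0,(1+\tau^2)I)$ at the point $\tau x+\xi$ is
\[
f(\tau,x,\xi)=\frac D2\log(1+\tau^2)+\frac{\tau^2(\|x\|^2-\|\xi\|^2)+2\tau\ip x\xi}{2(1+\tau^2)} .
\]
Put $f_j=f(\tau,x_j,\xi_j)$. Call block $j$ \emph{typical} if $\|x_j\|^2-D$, $\|\xi_j\|^2-D$ and $\ip{x_j}{\xi_j}$ all have absolute value at most $D/100$. This fails with probability at most $Ce^{-cD}$. For a typical block, $f_j\in[0.3D,0.6D]$.

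\paragraph{One block is barely decodable.} Call block $j$ \emph{critical} if $f_j-j\kappa\in[\kappa,11\kappa)$. Given $n$, the $f_j$ are i.i.d. Each number in $[0.3D,0.6D]$ lies in exactly ten of the intervals $[(j+1)\kappa,(j+11)\kappa)$ with $1\le j\le m$. The probabilities that the blocks are critical thus sum to at least $9$, and some block is critical with probability at least $1-e^{-9}$.

Let $E_j=\{u:u_j=\theta_j\}$. Given $(x_j,y_j)$, the density ratio of each other codeword has mean one. So the odds $p^*(E_j^c)/p^*(E_j)$ have conditional mean at most $e^{j\kappa-f_j}$. By Markov's inequality, with probability at least $1-me^{-\kappa/2}$, every critical block satisfies
\begin{equation}\label{eq:decode}
p^*(E_j)\ge1-e^{-\kappa/2}.
\end{equation}

\paragraph{The adversary.} Let $\eta=60\kappa/D\le1/2$. For each $j$, let $h_j\in\R^d$ equal $-\eta x_j/\sqrt n$ on block $j$ and zero elsewhere. Form $\D^{(j)}$ by applying the reflection coupling to each clean point. That is, keep $z_i$ with probability $\min\{1,e^{\ip{h_j}{z_i-\theta-h_j/2}}\}$, and otherwise reflect it in the hyperplane bisecting $\theta$ and $\theta+h_j$. Given $\theta$, the points of $\D^{(j)}$ are i.i.d.\ $\Nor(\theta+h_j,I)$.

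For a typical block, $k/3\le n\|h_j\|\le k$, and in particular $\|h_j\|\le1$. These bounds depend only on $\theta$ and $n$, on which we condition. A point moves with probability at most $0.4\|h_j\|$. Its displacement is parallel to $h_j$ and has mean $h_j$. If $\rho\sim\Nor(-\|h_j\|/2,1)$ is its signed distance to the hyperplane, the displacement has second moment at most $4\|h_j\|\,\E|\rho|^3\le C\|h_j\|$. By Chebyshev's inequality, except with probability $C/k$, at most $k$ points move and the total displacement is $\alpha nh_j$ with $|\alpha-1|\le1/10$.

In $\D^{(j)}$ the statistic $y_j$ becomes $(\tau-\eta)x_j+\xi_j'$, where $\xi_j'=\xi_j+(1-\alpha)\eta x_j$. Put $f_j'=f(\tau-\eta,x_j,\xi_j')$. For a typical block and $\tau\in[1/2,2]$,
\[
\partial_\tau f=\frac{D\tau}{1+\tau^2}+\frac{\tau(\|x_j\|^2-\|\xi_j\|^2)+(1-\tau^2)\ip{x_j}{\xi_j}}{(1+\tau^2)^2}\ge\frac D3 .
\]
Replacing $\xi_j$ by $\xi_j'$ changes $f$ by at most
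\[
\tfrac12\big|\|\xi_j'\|^2-\|\xi_j\|^2\big|+\tfrac12\big|\ip{x_j}{\xi_j'-\xi_j}\big|\le\eta D/10 .
\]
Hence $f_j'\le f_j-\eta D/3+\eta D/10=f_j-14\kappa$, and a critical block satisfies
\begin{equation}\label{eq:undecode}
f_j'\le j\kappa-\kappa .
\end{equation}

Let $\mathcal A$ be the event that, for some $j$, both \eqref{eq:decode} and \eqref{eq:undecode} hold and at most $k$ points move. On $\mathcal A$ the adversary presents such a $\D^{(j)}$, and otherwise it does nothing. We have shown that
\[
\Pr(\mathcal A^c)\le e^{-9}+Cme^{-cD}+me^{-\kappa/2}+Cm/k .
\]
Here $m\le d$, $D\ge120\kappa$ and $m/k\le\sqrt{2/\kappa}$. So $\Pr(\mathcal A^c)\le0.05$ and $me^{-\kappa/2}\le0.05$ once $\kappa_0\ge C\log d$ with $C$ large. Fix codebooks, with distinct codewords, for which $\Pr(\mathcal A^c)\le0.05$. This choice does not depend on the procedure.

\paragraph{No procedure finds the codeword.} Let $\hat p(\cdot\mid\D)$ be the output law of any procedure. Fix $j$ and reweight the joint law of $(\theta,\D^{(j)})$ by $e^{-f_j'}$. This replaces the conditional law of block $j$ of the scaled sample mean by $\Nor(0,(1+(\tau-\eta)^2)I)$. The residuals and the other blocks are unaffected, so under the new law $\D^{(j)}$ is independent of $x_j$. Since $x_j$ is uniform on $e^{j\kappa}$ points,
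\[
\E\big[e^{-f_j'}\,\hat p(E_j\mid\D^{(j)})\big]\le e^{-j\kappa}.
\]
By Markov's inequality, with probability at least $1-me^{-\kappa/2}\ge0.95$, every $j$ satisfies $\hat p(E_j\mid\D^{(j)})\le e^{f_j'-j\kappa+\kappa/2}$. Together with $\mathcal A$, this shows that with probability at least $0.9$ the block chosen by the adversary has
\[
p^*(E_j)\ge1-e^{-\kappa/2}\qquad\text{and}\qquad\hat p(E_j\mid\D)\le e^{-\kappa/2}.
\]
Then $\TV(p^*,\hat p)\ge1-2e^{-\kappa/2}$, and data processing gives $\KL{p^*}{\hat p}\ge(1-e^{-\kappa/2})\kappa/2-\log2\ge\kappa/4$. \hfill$\blacksquare$

\subsection{Proof of part (b)}
Take $\pi=\Nor(0,I_d)$ and overwrite the first $k$ points with zeros. The clean posterior is Gaussian with mean $\sum_iz_i/(n+1)$ and covariance $I/(n+1)$. Given $\D$, the missing sum is Gaussian with covariance $\sigma^2I$, where $\sigma^2\ge k$. Two conditionally independent copies of $p^*$ therefore have means at squared Mahalanobis distance $\frac{2\sigma^2}{n+1}\chi_d^2$. If $kd\ge CN$ with $C$ large, their expected total variation distance is at least $0.8$. Since $\hat p$ depends only on $\D$, the triangle inequality gives $\E\,\TV(p^*,\hat p)\ge0.4$. \hfill$\blacksquare$

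\end{document}
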